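\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[title]{appendix}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\w}{\mathbf{w}}
\newcommand{\tE}{\widetilde{\mathcal{E}}}
\newcommand{\tS}{\widetilde{\Sigma}}

\title{A Rank-One Recursion Determines the Spectrum\\ of Biwhitened Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selecting the rank of a count matrix requires knowing where the spectrum of its noise ends. Landa, Zhang, and Kluger showed that after a suitable scaling of the rows and columns, called \textit{biwhitening}, Poisson noise obeys the Marchenko-Pastur (MP) law and its largest eigenvalue converges to the MP upper edge. Their proof rests on Girko's theory of the Dyson equation and on a local law for random Gram matrices. In this work, we give a short and self-contained proof of their theorem. We feed the columns of the noise one at a time into a recursion whose iterates are positive definite by construction. The positivity of the last iterate gives the sharp upper edge, and its trace gives the MP law. The only probabilistic tool is Burkholder's inequality for scalar martingales: there is no counting of walks, truncation, Gaussian comparison, or stability analysis of a self-consistent equation. The argument yields almost sure convergence of the largest eigenvalue and is not specific to the Poisson distribution. We also give a direct proof that the conclusions persist when the scaling factors are estimated from the data.
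\end{abstract}

\section{Introduction}
A standard way to choose the number of components in Principal Component Analysis (PCA) is to keep those that are too strong to be explained by noise. To formalize this rule, one writes the data matrix $Y\in\mathbb{R}^{m\times n}$ as
\begin{equation}
Y = X+\mathcal{E},
\end{equation}
where the signal $X=\mathbb{E}[Y]$ has rank $r$, and asks how large the singular values of $\mathcal{E}$ can be. Throughout, $n\to\infty$ and $m=m_n$ satisfies $m/n\to\gamma\in(0,1]$. The dependence on $n$ is usually suppressed.

\subsection{Homoskedastic noise}
For a symmetric $m\times m$ matrix $\Sigma$, let $\lambda_1\{\Sigma\}\geq\dots\geq\lambda_m\{\Sigma\}$ be its eigenvalues, and let $F_\Sigma(\tau)$ be the fraction of them that are at most $\tau$. If $\mathcal{E}$ has i.i.d.\ entries of variance one and $\Sigma=n^{-1}\mathcal{E}\mathcal{E}^T$, then $F_\Sigma$ converges to the Marchenko-Pastur (MP) distribution $F_{\gamma,1}$~\cite{MP}, whose density is
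\begin{equation}
\frac{\sqrt{(\beta_+-\tau)(\tau-\beta_-)}}{2\pi\gamma\tau},\qquad \beta_-<\tau<\beta_+,\qquad \beta_\pm=(1\pm\sqrt\gamma)^2 .
\end{equation}
For later use we record its Stieltjes transform (see Lemma 3.11 in~\cite{BS}),
\begin{equation}\label{eq:stieltjes}
\int\frac{dF_{\gamma,1}(\tau)}{z-\tau}=\frac{z+\gamma-1-\sqrt{(z-\gamma-1)^2-4\gamma}}{2\gamma z},\qquad z>\beta_+ .
\end{equation}

Under a fourth moment assumption one also has $\lambda_1\{\Sigma\}\to\beta_+$. This is the harder fact, and it was first proved by counting closed walks~\cite{Geman,YBK}. A different route is the barrier method of Batson, Spielman, and Srivastava~\cite{BSS}, randomized by Srivastava and Vershynin~\cite{SV}, in which the columns are added one by one while the trace of a resolvent is kept under control. Chafa\"i and Tikhomirov~\cite{CT} refined this method to reach the sharp edge, and Webb and Lynch-Davies~\cite{WL} recently used it to obtain sharp tail bounds for sub-Gaussian matrices. These probabilistic results require every column to be isotropic.

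\subsection{Heteroskedastic noise and biwhitening}
For count data, the basic model has independent entries
\begin{equation}\label{eq:poisson}
Y_{i,j}\sim\operatorname{Poisson}(X_{i,j}),\qquad X_{i,j}>0,
\end{equation}
so the noise variance $X_{i,j}$ changes from entry to entry. Landa, Zhang, and Kluger~\cite{LZK} proposed to take positive vectors $\mathbf{u}$ and $\mathbf{v}$ such that
\begin{equation}\label{eq:scaling}
\frac1m\sum_{i=1}^m u_i^2X_{i,j}v_j^2=1\quad\text{for all } j\in[n],\qquad\quad
\frac1n\sum_{j=1}^n u_i^2X_{i,j}v_j^2=1\quad\text{for all } i\in[m],
\end{equation}
which exist for every positive matrix $X$ by Sinkhorn's theorem~\cite{Sinkhorn}, and to work with
\begin{equation}
\widetilde Y=D(\mathbf{u})YD(\mathbf{v}),\qquad \tE=D(\mathbf{u})\mathcal{E}D(\mathbf{v}),\qquad \tS=n^{-1}\tE\tE^T .
\end{equation}
Here $D(\mathbf{u})$ denotes the diagonal matrix with entries $u_i$. Their main theorem (Theorem 2 in~\cite{LZK}) states that $\tS$ obeys the MP law and that $\lambda_1\{\tS\}\to\beta_+$, although the columns of $\tE$ are in general neither isotropic nor identically distributed.

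The proof in~\cite{LZK} takes the MP law from Girko~\cite{Girko} and the edge from the local law of Alt, Erd\H{o}s, and Kr\"uger~\cite{AEK}. We know of two other routes to the edge. The shorter one truncates the entries, expands a high trace moment over closed walks, compares it with the same moment of an i.i.d.\ Gaussian matrix, and bounds the latter by Gaussian comparison and concentration~\cite{BvH,LvHY}. The other combines a Gaussian bound from free probability~\cite{BBvH}, which now has a simpler operator-theoretic proof~\cite{Fock}, with a universality theorem~\cite{BrvH}. In either case, the limiting distribution needs an argument of its own.

\subsection{Our approach and contributions}\label{sec:approach}
We obtain both the edge and the MP law from the recursion in Algorithm~\ref{alg:recursion}. It serves only as a device in the proof and is never run on data.

\begin{algorithm}
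\caption{The rank-one recursion}\label{alg:recursion}
\begin{algorithmic}[1]
\Statex \textbf{Input:} The columns $\w_1,\ldots,\w_n$ of $n^{-1/2}\tE$, the matrices $S_k=\mathbb{E}[\w_k\w_k^T]$, and $g>0$.
\State Set $G_0=gI$.
\For{$k=1,\ldots,n$}
\State Set $B_k=(G_{k-1}^{-1}+S_k+\delta_kI)^{-1}$, with the least $\delta_k\geq0$ for which $\tr(B_k^2)\leq n^{5/4}$.
\State Set $G_k=B_k+B_k\w_k\w_k^TB_k$. \label{step:update}
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:recursion} departs from the barrier arguments of~\cite{SV,CT,WL} in two ways. First, the barrier advances by the covariance $S_k$ of the incoming column. This makes the whole matrix $G_k$ a supermartingale, which removes the need for isotropy. Second, Step~\ref{step:update} is the Sherman-Morrison update with its denominator deleted. Consequently, $G_k$ is positive definite for every realization of the noise, and we never have to check that an eigenvalue has not jumped over the barrier. The cost is that each column enters with a random weight, and these weights are handled all at once at the end.

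Several ingredients have earlier sources. The corrections $\delta_k$ are the regularity shifts of~\cite{CT}. The form used here, namely the least shift that restores a bound involving the Frobenius norm, paid for by a decrease in the trace, appears in~\cite{WL}. Matrix-valued barriers with a potential that decreases in expectation were used by Cohen, Musco, and Pachocki~\cite{CMP} for online row sampling. Following a resolvent as rank-one terms are added goes back to~\cite{MP}, and von Soosten and Warzel~\cite{vSW} exploited the fact that a resolvent is nearly a martingale along characteristic curves. Our contribution is the recursion itself and the resulting proof, which we have not seen elsewhere.

Section~\ref{sec:results} states the theorem and the three lemmas behind it, and then treats estimated scaling factors. Section~\ref{sec:beyond} covers other distributions. Appendices~\ref{app:lemmas} and~\ref{app:main} contain the entire proof of the main theorem. Appendix~\ref{app:estimated} concerns only the estimated factors.

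\section{Method derivation and main results}\label{sec:results}
We write $\Vert\cdot\Vert_2$ and $\Vert\cdot\Vert_F$ for the operator and Frobenius norms, $\preceq$ for the positive semidefinite order, and $\Vert\xi\Vert_{L^p}=(\mathbb{E}|\xi|^p)^{1/p}$. Constants in $O(\cdot)$ do not depend on $n$ or on any row or column index. Almost sure statements hold for any joint distribution of the matrices of different sizes.

\subsection{The spectrum of biwhitened Poisson noise}
\begin{thm}[MP law and upper edge]\label{thm:main}
In the model~\eqref{eq:poisson}, assume that for some constants $C,c>0$ and all $n$,
\begin{equation}\label{eq:assumption}
c\leq\max_{i,j}X_{i,j}\leq C\min_{i,j}X_{i,j}.
\end{equation}
Then, almost surely, $F_{\tS}(\tau)\to F_{\gamma,1}(\tau)$ for all $\tau$, and $\lambda_1\{\tS\}\to(1+\sqrt\gamma)^2$.
\end{thm}

This is Theorem 2 in~\cite{LZK}, with the convergence of $\lambda_1\{\tS\}$ in probability strengthened to almost sure convergence. To see its meaning for rank selection, note that $\widetilde Y-\tE$ has rank $r$, so Weyl's inequality gives $\lambda_{r+1}\{n^{-1}\widetilde Y\widetilde Y^T\}\leq\lambda_1\{\tS\}$ when $r<m$. Hence, for any $\varepsilon>0$, almost surely for all large $n$, at most $r$ eigenvalues of $n^{-1}\widetilde Y\widetilde Y^T$ exceed $(1+\sqrt{m/n})^2+\varepsilon$. This recovers Theorem 3 in~\cite{LZK}.

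The Poisson distribution and the assumption~\eqref{eq:assumption} enter the proof only through the following lemma, in which $s_{i,j}=u_i^2X_{i,j}v_j^2$ is the variance of $\tE_{i,j}$. Bounds of this kind were obtained in~\cite{Landa,LZK}, and we reprove them in a few lines.

\begin{lem}[Bounded moments]\label{lem:moments}
Under~\eqref{eq:assumption}, we have $C^{-2}\leq s_{i,j}\leq C^2$ and $\Vert\tE_{i,j}\Vert_{L^{32}}\leq K$ for all $i,j$, where $K$ depends only on $C$ and $c$.
\end{lem}

Since $S_k$ is diagonal with entries $s_{1,k}/n,\ldots,s_{m,k}/n$, the equations~\eqref{eq:scaling} and Lemma~\ref{lem:moments} give
\begin{equation}\label{eq:S}
\tS=\sum_{k=1}^n\w_k\w_k^T,\qquad \sum_{k=1}^nS_k=I,\qquad \tr S_k=\frac mn,\qquad \Vert S_k\Vert_2\leq\frac{K^2}{n}.
\end{equation}

\subsection{Properties of the recursion}
If $G_{k-1}\succ0$, then $\tr[(G_{k-1}^{-1}+S_k+\delta I)^{-2}]$ decreases continuously to zero as $\delta\geq0$ grows. Therefore, Algorithm~\ref{alg:recursion} is well defined, all $B_k$ and $G_k$ are positive definite, $B_k$ depends only on $\w_1,\ldots,\w_{k-1}$, and
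\begin{equation}\label{eq:B}
B_k\preceq G_{k-1},\qquad \Vert B_k\Vert_F^2\leq n^{5/4},\qquad \delta_k\tr(B_k^2)=\delta_k\,n^{5/4}.
\end{equation}
Let us define
\begin{equation}
T_k=S_k+\delta_kI,\qquad q_k=\w_k^TB_k\w_k\geq0,\qquad M_k=\sum_{\ell=1}^kB_\ell(\w_\ell\w_\ell^T-S_\ell)B_\ell ,
\end{equation}
with $M_0=0$. The recursion can be summed in two ways, once for $G_k^{-1}$ and once for $G_k$.

\begin{lem}[Two identities]\label{lem:identities}
For every realization of the noise and all $0\leq k\leq n$,
\begin{align}
G_k^{-1}&=\frac1gI+\sum_{\ell=1}^kT_\ell-\sum_{\ell=1}^k\frac{\w_\ell\w_\ell^T}{1+q_\ell},\label{eq:inverse}\\
G_k&=gI+M_k-\sum_{\ell=1}^k\delta_\ell B_\ell^2-\sum_{\ell=1}^kR_\ell,\qquad\text{where } R_\ell=B_\ell T_\ell G_{\ell-1}T_\ell B_\ell\succeq0.\label{eq:direct}
\end{align}
\end{lem}

All of the probability in the proof is contained in the next lemma.

\begin{lem}[Fluctuations vanish]\label{lem:fluctuations}
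For each fixed $g>0$, almost surely,
\begin{equation}
\rho_n:=\max_{k\in[n]}\big|q_k-\tr(S_kB_k)\big|+\max_{j,k\in[n]}\big|\tr(S_jM_k)\big|\longrightarrow0 .
\end{equation}
\end{lem}

We prove Lemmas~\ref{lem:moments}--\ref{lem:fluctuations} in Appendix~\ref{app:lemmas} and deduce Theorem~\ref{thm:main} in Appendix~\ref{app:main}. In outline, \eqref{eq:direct} shows that $q_k\leq\gamma g+o(1)$ and that the total shift $\sum_k\delta_k$ vanishes. Since $G_n^{-1}\succ0$, the identity~\eqref{eq:inverse} then gives $\lambda_1\{\tS\}\leq z(g)+o(1)$, where
\begin{equation}\label{eq:z}
z(g)=(1+\gamma g)(1+1/g),
\end{equation}
and the minimum of $z(g)$ is exactly $\beta_+$. For small $g$ the inequalities become asymptotic equalities, and $G_n/(1+\gamma g)$ approximates the resolvent of $\tS$ at $z(g)$, which identifies the limiting distribution.

\subsection{Scaling factors estimated from the data}
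In practice $X$ is unknown, and the procedure of~\cite{LZK} uses positive vectors $\hat{\mathbf{u}}$ and $\hat{\mathbf{v}}$ that solve~\eqref{eq:scaling} with $Y$ in place of $X$. Let $\hat{\mathcal{E}}=D(\hat{\mathbf{u}})\mathcal{E}D(\hat{\mathbf{v}})$ and $\hat\Sigma=n^{-1}\hat{\mathcal{E}}\hat{\mathcal{E}}^T$.

\begin{thm}[Estimated scaling factors]\label{thm:estimated}
Under the assumptions of Theorem~\ref{thm:main}, there is a constant $\widetilde C$ such that the following holds almost surely for all large $n$. The pair $(\hat{\mathbf{u}},\hat{\mathbf{v}})$ exists and is unique up to replacement by $(\alpha\hat{\mathbf{u}},\alpha^{-1}\hat{\mathbf{v}})$ with $\alpha>0$. For a suitable choice of this normalization,
\begin{equation}\label{eq:estimated}
\max_i\Big|\frac{\hat u_i}{u_i}-1\Big|+\max_j\Big|\frac{\hat v_j}{v_j}-1\Big|+\max_i\big|\lambda_i\{\hat\Sigma\}-\lambda_i\{\tS\}\big|\leq\widetilde C\sqrt{\frac{\log n}{n}} .
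\end{equation}
\end{thm}

Thus Theorem~\ref{thm:main} and its consequence for rank selection also apply to $\hat\Sigma$. Theorem~\ref{thm:estimated} contains Lemma 4 and Theorem 5 of~\cite{LZK}, which additionally require the Poisson parameters to grow at least like $(\log n)^{1+\epsilon}$. Concentration of the scaling factors without such growth is due to Duan, Lyu, and Powell~\cite{DLP}, who use a condition on the overlap between rows and a fixed point argument. Appendix~\ref{app:estimated} gives a short proof along similar lines.

\section{Other noise distributions}\label{sec:beyond}
After Lemma~\ref{lem:moments}, the proof of Theorem~\ref{thm:main} uses only that the entries of $\tE$ are independent and centered, their $L^{32}$ bound, and~\eqref{eq:S}. It therefore establishes the following without any change.

\begin{prop}\label{prop:general}
Let $\tE$ be any $m\times n$ matrix with independent centered entries such that $\Vert\tE_{i,j}\Vert_{L^{32}}\leq K$ for a constant $K$, and such that the variances average to $1$ along every row and every column. Then $\tS=n^{-1}\tE\tE^T$ satisfies both conclusions of Theorem~\ref{thm:main}.
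\end{prop}

Individual variances are allowed to vanish here. Proposition~\ref{prop:general} contains Proposition 7 of~\cite{LZK}, where the variances of $\mathcal{E}$ are within a factor $C$ of each other and $\mathbb{E}|\mathcal{E}_{i,j}|^{2k}\leq C_k(\operatorname{Var}[Y_{i,j}])^k$ for all $k$. Indeed, the proof of $s_{i,j}\leq C^2$ applies with $\operatorname{Var}[Y_{i,j}]$ in place of $X_{i,j}$, and gives $\mathbb{E}|\tE_{i,j}|^{32}\leq C_{16}C^{32}$.

\section{Discussion}
The proof assigns a separate role to each half of biwhitening. The row condition $\sum_kS_k=I$ makes the final barrier in~\eqref{eq:inverse} a multiple of the identity. The column condition $\tr S_k=m/n$ gives all the weights $1/(1+q_k)$ the same lower bound. The exponent $5/4$ is a convenient compromise: it must exceed $1$ for the total shift to vanish, and be below $3/2$ for our bound on the fluctuations to vanish.

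The heavier methods mentioned in the introduction deliver more than Theorem~\ref{thm:main} asks for. Local laws resolve the spectrum on small scales, and moment comparison handles very sparse variance profiles. We make no claim on either problem.

\begin{appendices}

\section{Proofs of Lemmas~\ref{lem:moments}--\ref{lem:fluctuations}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:moments}}
The scaling factors cancel in the ratio $s_{i,j}s_{k,\ell}/(s_{i,\ell}s_{k,j})$, so~\eqref{eq:assumption} gives
\[
C^{-2}s_{i,\ell}s_{k,j}\leq s_{i,j}s_{k,\ell}\leq C^2s_{i,\ell}s_{k,j}.
\]
Averaging over $k$ and $\ell$ and using~\eqref{eq:scaling}, we get $C^{-2}\leq s_{i,j}\leq C^2$. Since $X_{i,j}\geq c/C$, it follows that
\begin{equation}\label{eq:b}
u_i^2v_j^2=s_{i,j}/X_{i,j}\leq b:=C^3/c .
\end{equation}
All cumulants of $Y_{i,j}$ equal $X_{i,j}$. Hence, for $p\geq2$, the $p$'th cumulant of the centered variable $\tE_{i,j}$ is $(u_iv_j)^{p-2}s_{i,j}\in[0,b^{p/2-1}C^2]$. The $32$nd moment is a fixed polynomial in the cumulants, so it is bounded. \qed

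\subsection{Proof of Lemma~\ref{lem:identities}}
By the Sherman-Morrison formula,
\[
G_k^{-1}=B_k^{-1}-\frac{\w_k\w_k^T}{1+q_k}=G_{k-1}^{-1}+T_k-\frac{\w_k\w_k^T}{1+q_k},
\]
which sums to~\eqref{eq:inverse}. Next, $B_k^{-1}-G_{k-1}^{-1}=T_k$ implies
\begin{equation}\label{eq:resolvent}
G_{k-1}=B_k+B_kT_kG_{k-1}=B_k+G_{k-1}T_kB_k .
\end{equation}
Substituting the last expression into the middle one gives $G_{k-1}=B_k+B_kT_kB_k+R_k$. Therefore,
\[
G_k-G_{k-1}=B_k(\w_k\w_k^T-S_k)B_k-\delta_kB_k^2-R_k,
\]
which sums to~\eqref{eq:direct}. \qed

\subsection{Proof of Lemma~\ref{lem:fluctuations}}
For real martingale differences $d_1,\ldots,d_N$, Burkholder's inequality~\cite{Burkholder} (see also Lemma 2.12 in~\cite{BS}) and the triangle inequality give, with an absolute constant $C_0$,
\begin{equation}\label{eq:burkholder}
\Big\Vert\sum_id_i\Big\Vert_{L^{16}}^2\leq C_0\Big\Vert\sum_id_i^2\Big\Vert_{L^8}\leq C_0\sum_i\Vert d_i\Vert_{L^{16}}^2 .
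\end{equation}
We first derive the standard bound for quadratic forms. Let $A$ be a deterministic symmetric matrix, and let $\xi_1,\ldots,\xi_m$ be the coordinates of $\w_\ell$, so that $\Vert\xi_i\Vert_{L^{32}}\leq Kn^{-1/2}$. Then $\w_\ell^TA\w_\ell-\tr(S_\ell A)$ is the sum of the martingale differences
\[
d_i=A_{i,i}(\xi_i^2-\mathbb{E}\xi_i^2)+2\xi_i\sum_{j<i}A_{i,j}\xi_j .
\]
Independence and~\eqref{eq:burkholder} for the inner sum give $\Vert d_i\Vert_{L^{16}}^2=O(n^{-2}\sum_jA_{i,j}^2)$. Using~\eqref{eq:burkholder} again,
\begin{equation}\label{eq:quadratic}
\big\Vert\w_\ell^TA\w_\ell-\tr(S_\ell A)\big\Vert_{L^{16}}=O\big(\Vert A\Vert_F/n\big).
\end{equation}

We apply~\eqref{eq:quadratic} twice, conditionally on $\w_1,\ldots,\w_{\ell-1}$. For $A=B_\ell$ we have $\Vert A\Vert_F\leq n^{5/8}$, so $\Vert q_\ell-\tr(S_\ell B_\ell)\Vert_{L^{16}}=O(n^{-3/8})$. For $A=B_\ell S_jB_\ell$ we have
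\[
\Vert A\Vert_F\leq\Vert S_j\Vert_2\Vert B_\ell\Vert_F^2\leq K^2n^{1/4},
\]
and the variable in~\eqref{eq:quadratic} is the $\ell$'th increment of the martingale $k\mapsto\tr(S_jM_k)$. These increments are thus $O(n^{-3/4})$ in $L^{16}$, and~\eqref{eq:burkholder} yields $\Vert\tr(S_jM_k)\Vert_{L^{16}}=O(n^{-1/4})$.

Bounding the $16$th power of each maximum by a sum, we obtain $\mathbb{E}\rho_n^{16}=O(n^2\cdot n^{-4})$. Hence $\sum_n\rho_n^{16}$ has finite expectation, and $\rho_n\to0$ almost surely. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We work on the event of probability one on which $\rho_n\to0$ for $g=\gamma^{-1/2}$ and for all rational $g>0$. The rest of the argument is deterministic. Note that $|\tr M_n|=|\sum_j\tr(S_jM_n)|\leq n\rho_n$ by~\eqref{eq:S}.

\subsection{The upper edge}
Take $g=\gamma^{-1/2}$. By~\eqref{eq:B} and~\eqref{eq:direct} we have $B_k\preceq G_{k-1}\preceq gI+M_{k-1}$. Taking the trace against $S_k$ gives
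\[
\max_kq_k\leq g\frac mn+\rho_n=\gamma g+o(1).
\]
Taking the trace of~\eqref{eq:direct} at $k=n$, and using $G_n\succ0$ and~\eqref{eq:B}, gives
\[
\sum_{k=1}^n\delta_k\leq\frac{gm+n\rho_n}{n^{5/4}}=o(1).
\]
Since $G_n^{-1}\succ0$, it follows from~\eqref{eq:inverse} and~\eqref{eq:S} that
\[
\frac{\tS}{1+\max_kq_k}\preceq\sum_{k=1}^n\frac{\w_k\w_k^T}{1+q_k}\preceq\Big(\frac1g+1+\sum_{k=1}^n\delta_k\Big)I .
\]
Therefore,
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\lambda_1\{\tS\}\leq(1+\gamma g)(1+1/g)=(1+\sqrt\gamma)^2 .
\end{equation}

\subsection{The MP law}
By~\eqref{eq:upper}, for all large $n$ we have $\tS\preceq5I$, and also $m\leq n^{5/4}$. Fix a rational $g\in(0,1/6]$ and let $z=z(g)\geq7$ be as in~\eqref{eq:z}. Then~\eqref{eq:inverse} gives $G_k^{-1}\succeq6I-\tS\succeq I$ for all $k$. In particular $\tr[(G_{k-1}^{-1}+S_k)^{-2}]\leq m$, so every $\delta_k$ is zero and $\Vert T_k\Vert_2\leq K^2/n$. As $B_k\preceq G_{k-1}\preceq I$, we get $\Vert R_k\Vert_2=O(n^{-2})$. Now~\eqref{eq:direct} and~\eqref{eq:resolvent} give, in operator norm,
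\[
G_k=gI+M_k+O(1/n),\qquad B_k=gI+M_{k-1}+O(1/n).
\]
Consequently, $m^{-1}\tr G_n\to g$ and $\max_k|q_k-\gamma g|\to0$. By~\eqref{eq:inverse},
\[
(1+\gamma g)G_n^{-1}-(zI-\tS)=\sum_{k=1}^n\frac{q_k-\gamma g}{1+q_k}\,\w_k\w_k^T,
\]
and the right-hand side has norm at most $5\max_k|q_k-\gamma g|\to0$. Both $(1+\gamma g)G_n^{-1}$ and $zI-\tS$ are $\succeq I$, so the difference of their inverses also tends to zero in norm. Thus
\[
\int\frac{dF_{\tS}(\tau)}{z-\tau}=\frac1m\tr\big[(zI-\tS)^{-1}\big]\longrightarrow\frac{g}{1+\gamma g}=\int\frac{dF_{\gamma,1}(\tau)}{z-\tau},
\]
where the last equality holds because the square root in~\eqref{eq:stieltjes} equals $1/g-\gamma g$ at $z=z(g)$.

The distributions $F_{\tS}$ are eventually supported in $[0,5]$. The Stieltjes transform of any subsequential weak limit is analytic off $[0,5]$ and agrees with that of $F_{\gamma,1}$ at all the points $z(g)$ above, which accumulate at $z(1/6)$. The two transforms therefore coincide, and so do the distributions. Since $F_{\gamma,1}$ is continuous, $F_{\tS}(\tau)\to F_{\gamma,1}(\tau)$ for all $\tau$.

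Finally, $F_{\gamma,1}(\tau)<1$ for every $\tau<\beta_+$, so $\liminf\lambda_1\{\tS\}\geq\beta_+$. Together with~\eqref{eq:upper}, this proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:estimated}}\label{app:estimated}
We start with a deterministic lemma, which is a variant of Theorem 2.5 in~\cite{DLP}. Its proof applies Dobrushin's contraction estimate for Markov kernels to one step of the Sinkhorn-Knopp iteration.

\begin{lem}\label{lem:stability}
Let $a\in(0,1]$ and $0<\eta\leq a/20$. Suppose that $A\in\mathbb{R}^{m\times n}$ is nonnegative, that all its row and column averages lie in $[1-\eta,1+\eta]$, and that $n^{-1}\sum_j\min\{A_{i,j},A_{i',j}\}\geq a$ for all $i\neq i'$. Then there are positive $\mathbf{x}$ and $\mathbf{y}$, with all entries within $22\eta/a$ of $1$, such that every row and column of $D(\mathbf{x})AD(\mathbf{y})$ has average $1$. Any other positive pair that achieves these averages has the form $(\alpha\mathbf{x},\alpha^{-1}\mathbf{y})$.
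\end{lem}

\begin{proof}
Let $t=20\eta/a\leq1$ and $\kappa=(1+\eta)/(1-\eta)$, so that $\kappa^2\leq1+5\eta$. For $\mathbf{y}\in[1,1+t]^n$, define $\mathbf{x}$ and $\mathbf{y}'$ by
\[
\frac1{x_i}=\frac1n\sum_jA_{i,j}y_j\in[1-\eta,(1+\eta)(1+t)],\qquad \frac1{y_j'}=\frac1m\sum_ix_iA_{i,j}.
\]
Cancelling the common part $\min\{A_{i,j},A_{i',j}\}$ of two rows gives
\[
\frac1{x_i}-\frac1{x_{i'}}\leq(1+\eta)(1+t)-ta-(1-\eta).
\]
Multiplying by $x_{i'}\leq1/(1-\eta)$, we get $\max\mathbf{x}/\min\mathbf{x}\leq\kappa(1+t-ta/2)$. Hence
\[
\frac{\max\mathbf{y}'}{\min\mathbf{y}'}\leq\kappa\,\frac{\max\mathbf{x}}{\min\mathbf{x}}\leq(1+5\eta)(1+t-10\eta)\leq1+t .
\]
The continuous map $\mathbf{y}\mapsto\mathbf{y}'/\min\mathbf{y}'$ thus sends the cube $[1,1+t]^n$ into itself, and Brouwer's theorem provides a point at which $\mathbf{y}'$ is a multiple of $\mathbf{y}$. Since $\mathbf{x}^TA\mathbf{y}=mn=\mathbf{x}^TA\mathbf{y}'$, in fact $\mathbf{y}'=\mathbf{y}$. This pair $(\mathbf{x},\mathbf{y})$ achieves the required averages, and its entries are within $t+2\eta\leq22\eta/a$ of $1$.

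For uniqueness, let $P=D(\mathbf{x})AD(\mathbf{y})$ and write another solution as $(x_i\xi_i,\,y_j\zeta_j)$, normalized so that $\max_i\xi_i=\xi_{i_0}=1$. The column equations $1/\zeta_j=m^{-1}\sum_iP_{i,j}\xi_i$ give $\zeta_j\geq1$ for all $j$. The equation for row $i_0$ then forces $\zeta_j=1$ whenever $A_{i_0,j}>0$, and for such $j$ the column equation forces $\xi_i=1$ whenever $A_{i,j}>0$. Every row overlaps with row $i_0$, so all $\xi_i$ equal $1$, and hence so do all $\zeta_j$.
\end{proof}

We apply Lemma~\ref{lem:stability} to $A_{i,j}=b_{i,j}Y_{i,j}$, where $b_{i,j}=u_i^2v_j^2\leq b$ by~\eqref{eq:b}. These variables are independent and satisfy
\begin{equation}\label{eq:mgf}
\log\mathbb{E}\,e^{\theta A_{i,j}}=X_{i,j}\big(e^{\theta b_{i,j}}-1\big).
\end{equation}
For $|\theta|\leq1/b$, the right-hand side is at most $(\theta+b\theta^2)s_{i,j}$. Set $\eta=(12b\log n/\min\{m,n\})^{1/2}$. For large $n$, Chernoff's bound with $\theta=\pm\eta/(2b)$ and~\eqref{eq:scaling} show that a given row or column average of $A$ falls outside $[1-\eta,1+\eta]$ with probability at most
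\[
2\exp\big(-\min\{m,n\}\,\eta^2/(4b)\big)=2n^{-3}.
\]

Next, take $\theta=-1$ in~\eqref{eq:mgf}. Using $1-e^{-x}\geq x/(1+x)$ and $s_{i,j}\geq C^{-2}$, we get
\[
\mathbb{E}\big[1-e^{-A_{i,j}}\big]\geq1-\exp\Big(-\frac1{C^2(1+b)}\Big)=:\sqrt{2a}.
\]
For $i\neq i'$ we have $\min\{A_{i,j},A_{i',j}\}\geq(1-e^{-A_{i,j}})(1-e^{-A_{i',j}})$. These products are independent across $j$, lie in $[0,1]$, and have means at least $2a$. By Hoeffding's inequality, their average is below $a$ with probability at most $e^{-2a^2n}$.

For large $n$, the hypotheses of Lemma~\ref{lem:stability} therefore fail with probability at most $2(m+n)n^{-3}+m^2e^{-2a^2n}$. This is summable, so almost surely they hold for all large $n$. The lemma then gives existence and uniqueness, with $\hat u_i=u_i\sqrt{x_i}$ and $\hat v_j=v_j\sqrt{y_j}$, and bounds the first two terms of~\eqref{eq:estimated} by $O(\eta)$. Lastly, $\hat{\mathcal{E}}=D(\mathbf{x})^{1/2}\tE D(\mathbf{y})^{1/2}$, so the min-max characterization of singular values yields
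\[
(\min\mathbf{x})(\min\mathbf{y})\,\lambda_i\{\tS\}\leq\lambda_i\{\hat\Sigma\}\leq(\max\mathbf{x})(\max\mathbf{y})\,\lambda_i\{\tS\}
\]
for all $i$. Since $\lambda_1\{\tS\}\leq5$ for large $n$ by Theorem~\ref{thm:main}, the third term of~\eqref{eq:estimated} is $O(\eta)$ as well. \qed

\end{appendices}

\end{document}
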